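# Thresholding Bandit beyond Aggregate Regret: Where Instance-Wise Optimality Ends

Claude

*Autonomous unpublished manuscript*

## Abstract

In the fixed-budget thresholding bandit problem, Tao, Blanco, Peng and Zhou minimize the *sum* of the per-arm error probabilities as well as an oracle that knows all gaps, up to constant factors. We determine for which symmetric norms of the error probabilities such a guarantee is possible. For the $\ell_p$ norm with $K$ arms, the budget must grow by a factor $\Theta(1+\ln\min\{p,\log_2K\})$, which is $\Theta(\ln\ln K)$ for the worst-arm error. The lower bound holds instance by instance, even for a learner that is given the exact list of gaps and lacks only their order. For every symmetric norm, one algorithm matches it on all instances.

## 1 Introduction

In the *Thresholding Bandit Problem* (TBP), a learner spends $T$ pulls on $K$ arms and then decides, for each arm $i$, whether its mean $\theta_i$ is at least a threshold $\theta$ [7]. Let $\Delta_i=|\theta_i-\theta|$ be the gap of arm $i$, and let $e_i$ be the probability that its label is wrong. Tao et al. [10] studied the aggregate regret $\mathcal R=\sum_ie_i$. Their algorithm LSA is *instance-wise optimal*: for universal constants $A$ and $c$,
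$$\mathcal R(I;T)\le A\cdot \mathrm{OPT}(\Delta,T/c),\tag{1}$$
where $\mathrm{OPT}$ is the regret of the best algorithm that knows the gap of each arm. A main point of their result is that (1) carries no logarithmic or doubly logarithmic slack.

The sum controls only average accuracy. A crowdsourcing platform that promises an accuracy for every task needs to control $\max_ie_i$. Between these objectives lie the $\ell_p$ norms and the sum of the $k$ largest $e_i$. We ask how far (1) can be strengthened in this direction, and answer the question for all symmetric norms.

**Related Work.** Locatelli et al. [7] studied the probability of making any mistake. Ouhamma et al. [8] greatly improved the constant in the exponent of [10] and treated weighted sums of errors. We know of no earlier separation from the oracle in (1) for a symmetric norm that grows with $K$.

The closest lower bounds concern fixed confidence. Farrell [5] found the iterated-logarithm cost of one unknown gap. For best-arm identification, Chen and Li proved an $\Omega(\ln\ln K)$ overhead [2] and conjectured that a *gap entropy* describes it on each instance [3]. After progress by Chen, Li and Qiao [4], the conjecture was proved by Aronow, Kallus and Lopatto [1]; see also [12].

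These entropy lower bounds use correctness on instances with other gaps. In [1], for example, the gaps of those instances are arbitrarily small, and no fixed-budget algorithm can be reliable there. Simchowitz, Jamieson and Recht [9] assume correctness only on the relabelings of one instance, but their bound has no entropy term.

**Our Results and Contributions.** Let $\varphi(m)$ be the norm of a vector with $m$ ones and $K-m$ zeros. Define the *flatness* of the norm by
$$D=\max\{d\in\mathbb N:\ \varphi(2^dm)\le2\varphi(m)\text{ for some } m\ge1\text{ with }2^dm\le K\}.$$
For every $A\ge10^4$, we prove that the best budget factor in (1) is
$$c=\Theta\Big(1+\frac{\ln D}{\ln A}\Big),$$
with universal constants (Theorem 9). Thus the guarantee of [10] extends to a family of norms if and only if its flatness is bounded.

| Objective | $D$ | Best $c$ for constant $A$ |
|---|---|---|
| Sum [10] | $1$ | $\Theta(1)$ |
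| $\ell_p$ norm | $\lfloor\min\{p,\log_2K\}\rfloor$ | $\Theta(1+\ln\min\{p,\log_2K\})$ |
| Sum of the $k$ largest | $\log_2(K/k)+O(1)$ | $\Theta(\ln\ln(16K/k))$ |
| Maximum | $\lfloor\log_2K\rfloor$ | $\Theta(\ln\ln K)$ |

This follows from a characterization of each instance. The required budget is the oracle's budget plus an entropy term (Theorems 2 and 5). The entropy term is necessary even when the multiset of gaps is known, and it suffices when nothing about the gaps is known.

The main difficulty is that a learner who knows the multiset may notice when a hard arm has been made to look easy, and may then change its allocation. We hide the altered arm among many hard arms and exchange it with an easy one. Altering rewards during a run and swapping arms are ideas from [9]. Counting windows of sample sizes and passing to entropy follows [1, 2, 4]. Our algorithm combines the index of LSA with the idea, used in [4, 1], of giving each stage an error allowance proportional to its cost.

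**Organization.** Section 2 fixes notation. Sections 3 and 4 present the algorithm and its guarantee. Section 5 gives the lower bound and the optimal value of $c$. The appendix contains the remaining proofs and an example on which LSA itself loses a factor $\ln K$.

## 2 Problem Formulation and Notation

There are $K\ge2$ arms with rewards in $[0,1]$. As in the lower bound of [10], we take $\theta=1/2$ and gaps in $(0,1/4]$. Algorithms may be randomized and make at most $T$ pulls.

Fix a norm on $\mathbb R^K$ that is invariant under permutations and sign changes, scaled so that $\varphi(1)=1$. Such a norm is monotone on nonnegative vectors, and it has two standard properties.

- **(N1)** $\varphi(m)$ is nondecreasing and $\varphi(m)/m$ is nonincreasing. The latter follows by averaging the indicators of the $m$-subsets of an $(m+1)$-set.
- **(N2)** The $j$-th largest entry of a vector $v\ge0$ is at most $\|v\|/\varphi(j)$.

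The regret of an algorithm $\mathbb A$ on an instance $I$ is $\mathcal R^{\mathbb A}(I;T)=\|(e_1,\dots,e_K)\|$. It is always at most $\varphi(K)$.

Let $\Delta_1\le\dots\le\Delta_K$, and call $h_j=\Delta_j^{-2}$ the *hardness* of arm $j$. Let $\mathcal I_\Delta$ be the set of instances in which arm $j$ has gap $\Delta_j$, and let $\mathcal I^{\rm perm}_\Delta$ consist of all their relabelings. Our benchmarks are
$$\mathrm{OPT}(\Delta,T)=\inf_{\mathbb A}\sup_{I\in\mathcal I_\Delta}\mathcal R^{\mathbb A}(I;T),\qquad \mathrm{OPT}^{\rm perm}(\Delta,T)=\inf_{\mathbb A}\sup_{I\in\mathcal I^{\rm perm}_\Delta}\mathcal R^{\mathbb A}(I;T).$$
The first is the benchmark of [10]. The second describes a learner that knows the gaps but not their order. In proofs, "arm $j$" means the arm of gap $\Delta_j$, wherever it is placed.

For a list $a_1\ge a_2\ge\dots\ge0$ with sum $|a|>0$, put
$$\mathrm{Ent}(a)=\sum_{k:\,a_k>0}a_k\ln\frac{|a|}{k\,a_k}.$$
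Every term is nonnegative. This is an unnormalized, rank-based variant of gap entropy.

For a target regret $0<r\le\varphi(K)$, let $\rho(r)=\min\{j:\varphi(j)\ge r\}$. A learner can afford to ignore the arms $j<\rho(r)$. We therefore truncate the hardness to $\bar h_j=h_{\max\{j,\rho(r)\}}$ and define
$$H(r)=\sum_j\bar h_j,\qquad \mathscr B(r)=\sum_j\bar h_j\Big(1+\ln_+\frac{\varphi(j)}r\Big),\qquad \mathscr E(r)=\mathrm{Ent}(\bar h),$$
where $\ln_+x=\max\{\ln x,0\}$. All three quantities are nonincreasing in $r$; for $\mathscr E$, see Lemma 10(a).

## 3 Our Algorithm

We start with the case of known gaps, where a budget of $\mathscr B(r)$ suffices.

**Proposition 1.** *If $T\ge\mathscr B(r)$, then $\mathrm{OPT}(\Delta,T)\le5r$.*

*Proof.* Pull each arm $j\ge\rho(r)$ exactly $\lceil h_j\ln(\varphi(j)/r)\rceil$ times and label it by its empirical mean. Unpulled arms get arbitrary labels. Hoeffding's inequality gives $e_j\le(r/\varphi(j))^2$. The arms $j<\rho(r)$ contribute at most $r$ to the norm. For $k\ge0$, the arms with $2^kr\le\varphi(j)<2^{k+1}r$ contribute at most $4^{-k}2^{k+1}r$. These bounds sum to $5r$. ∎

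With unknown gaps, we test arms at growing sample sizes. The *stage-$s$ test* of arm $i$ makes $2^s$ fresh pulls. It returns the label given by their mean and the empirical gap $\hat\Delta_{i,s}$.

Suppose a set $S_s$ of arms reaches stage $s$, and each leaves with a wrong label with probability at most $\delta$. This adds at most $\delta\varphi(|S_s|)$ to the regret. We allow the stage the same share of $r$ as it takes of the budget, so that $\delta\varphi(|S_s|)=r\,2^s|S_s|/T$. With $r=r_\Lambda:=T\exp(-\Lambda)$, the stopping condition $2^s\hat\Delta_{i,s}^2\ge\ln(1/\delta)$ becomes $\xi_{i,s}\ge\Lambda$, where
$$\xi_{i,s}=2^s\hat\Delta_{i,s}^2+\ln2^s+\ln\frac{|S_s|}{\varphi(|S_s|)}.$$
For the $\ell_1$ norm the last term vanishes, leaving a multiple of the LSA index with tuning parameter $1/2$.

**Algorithm 1: Ranked Logarithmic-Sample Algorithm (RLSA)**

1. Set $S_0=[K]$ and $S_1=S_2=\dots=\emptyset$. Run the stage-$0$ test of every arm.
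2. For each level $\Lambda=0,1,2,\dots$:
   - For $s=0,1,\dots$, as long as $\varphi(|S_s|)>r_\Lambda$, *promote* every $i\in S_s\setminus S_{s+1}$ with $\xi_{i,s}<\Lambda$. A promoted arm is added to $S_{s+1}$, stays in $S_s$, and takes its stage-$(s+1)$ test.
   - Record, for each arm, the label from its highest stage.
3. As soon as a test would exceed the budget, output the last recorded labels (arbitrary labels if $T<K$).

## 4 Regret Upper Bound for RLSA

**Theorem 2.** *Let $0<r\le\varphi(K)$ and $T\ge5000(\mathscr B(r)+\mathscr E(r))$. Then $\mathcal R^{\rm RLSA}(I;T)\le210\,r$ for every $I\in\mathcal I_\Delta^{\rm perm}$.*

**Remark.** Restarting with budgets $1,2,4,\dots$ makes the algorithm anytime, at the cost of a factor $4$ in $T$. We have not optimized any constants.

For the analysis, draw all tests in advance and let the algorithm run without a budget. Let $W(\Lambda)=\sum_s2^s|S_s|$ be the number of pulls made by the end of level $\Lambda$. Since $\xi_{i,s}\ge\ln2^s$, each level is finite and $W(0)=K\le T$. The indices at each stage are bounded, so $W(\Lambda)\to\infty$. The output comes from the level $L$ with $W(L)\le T<W(L+1)$.

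The proof has two steps, both carried out in Appendix D. The first bounds the regret by the probability of running out of budget at each level.

**Lemma 3.** $\displaystyle \mathcal R^{\rm RLSA}(I;T)\le3\sum_{\Lambda\ge0}r_\Lambda\sqrt{\Pr(W(\Lambda+1)>T)}$.

The second shows that running out early is unlikely.

**Lemma 4.** *Under the assumptions of Theorem 2, if $r_\Lambda\ge8r$, then $\Pr(W(\Lambda)>T)\le(8r/r_\Lambda)^4$.*

*Proof of Theorem 2.* Since $r_{\Lambda+1}=r_\Lambda/\mathrm e$, the two lemmas bound the regret by
$$3\sum_\Lambda r_\Lambda\min\Big\{1,\Big(\frac{8\mathrm er}{r_\Lambda}\Big)^2\Big\}\le\frac{48\,\mathrm e\,r}{1-1/\mathrm e}\le210\,r.\qquad∎$$

## 5 The Lower Bound

**Theorem 5.** *Let $0<r\le\varphi(K)$.*

*(a) If $\mathrm{OPT}(\Delta,T)<r/16$, then $\mathscr B(r)\le64\,T$.*

*(b) If $\mathrm{OPT}^{\rm perm}(\Delta,T)<r/16$, then $\mathscr B(r)+\mathscr E(r)\le5000\,T$.*

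Part (a) matches Proposition 1, and part (b) matches Theorem 2. In particular, knowing the multiset of gaps is worth only a constant factor.

**Corollary 6.** *For every $T$ and $I\in\mathcal I_\Delta^{\rm perm}$,*
$$\mathcal R^{\rm RLSA}(I;T)\le3360\cdot\mathrm{OPT}^{\rm perm}(\Delta,T/5000^2).$$

*Proof.* Take any $r>16\,\mathrm{OPT}^{\rm perm}(\Delta,T/5000^2)$. The regret is at most $210r$, trivially if $r>\varphi(K)$, and by Theorems 5(b) and 2 otherwise. ∎

To prove Theorem 5, we run an arbitrary algorithm on a random instance. Draw independent uniform signs $\sigma_j$. Give arm $j$ an infinite stream of Bernoulli rewards with mean $1/2+\sigma_j\Delta_j$, and place it at position $\pi(j)$. The permutation $\pi$ is the identity for part (a). It is uniform and independent for part (b).

Write $P$ for the resulting law, $N_j$ for the number of pulls of arm $j$, and $\varepsilon_j$ for its error probability under $P$. By symmetry and convexity, $\|\varepsilon\|$ is at most the algorithm's worst regret over the corresponding class. Call arm $j$ *good* if $\varepsilon_j\le1/8$. Appendix E proves the following standard estimates.

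**Lemma 7.** *For either choice of $\pi$:*

*(a) every arm satisfies $\mathbb EN_j\ge\frac{h_j}{16}\ln\frac1{4\varepsilon_j}$;*

*(b) every good arm satisfies $P(N_j>h_j/128)\ge1/2$.*

The *scale* of arm $j$ is $\lfloor\log_2h_j\rfloor$. The key lemma says that an algorithm can be both accurate and economical on only a few scales.

**Lemma 8.** *Let $\pi$ be uniform and let $\lambda\ge1$ be an integer. At most $\exp(93\lambda)$ scales contain a good arm $j$ with $\mathbb EN_j\le\lambda h_j$.*

*Proof.* Choose one such arm from each of these scales. Put $M=\exp(86\lambda)$ and $m=\lceil64M\rceil$. We may assume that more than $m$ arms were chosen. Let $U$ consist of the $m$ hardest of them and $V$ of the rest.

Fix $j\in V$, and set $t=h_j/128$ and $\tau=\lfloor16\lambda h_j\rfloor$. By Lemma 7(b) and Markov's inequality,
$$P(N_j>t)\ge\tfrac12,\qquad P(N_j>\tau)\le\tfrac1{16}.\tag2$$

*Hiding an altered arm.* For $i\in U$, let $Q_i$ be the law obtained by giving the first $\tau$ rewards of arm $i$ the mean $1/2+\sigma_i\Delta_j$. The likelihood ratio $L_i=dQ_i/dP$ depends only on $\sigma_i$ and these rewards. Hence the $L_i$ are independent under $P$, with mean one. Since $\Delta_i\le\Delta_j\le1/4$,
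$$\mathbb EL_i^2=\Big(1+\frac{(\Delta_j-\Delta_i)^2}{1/4-\Delta_i^2}\Big)^\tau\le\exp\big(\tfrac{16}3\Delta_j^2\tau\big)\le M.$$
The mixture $\bar Q=\frac1m\sum_{i\in U}Q_i$ therefore satisfies
$$\mathrm{TV}(\bar Q,P)=\tfrac12\,\mathbb E\Big|\frac1m\sum_{i\in U}L_i-1\Big|\le\tfrac12\sqrt{M/m}\le\tfrac1{16}.\tag3$$

*Exchanging two arms.* Interrupt the run when it first requests a $(\tau+1)$-st reward of arm $i$ or arm $j$. Under $Q_i$, with the signs integrated out, the first $\tau$ rewards of these arms form two independent and identically distributed blocks. The blocks are independent of $\pi$, the other arms and the algorithm's randomness.

Now exchange the two blocks, and also exchange $\pi(i)$ with $\pi(j)$. This preserves the joint law of these variables. It leaves everything the algorithm sees before the interruption unchanged, and it exchanges the roles of $i$ and $j$.

Consequently, the two arms are equally likely to cause an interruption, so an interruption has probability at most $2Q_i(N_j>\tau)$. Also, the events "no interruption and $N_i>t$" and "no interruption and $N_j>t$" are equally likely. Thus
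$$Q_i(t<N_i\le\tau)\ge Q_i(N_j>t)-2Q_i(N_j>\tau).$$
By (2) and (3), the average of the right side over $i\in U$ is at least $\frac7{16}-\frac4{16}=\frac3{16}$.

*Counting windows.* Cauchy–Schwarz gives $Q_i(F)^2\le M\,P(F)$ for every event $F$. With Jensen's inequality, we get
$$\frac1m\sum_{i\in U}P\Big(\frac{h_j}{128}<N_i\le16\lambda h_j\Big)\ge\frac{9}{256M}\ge\frac1{29M}.$$
Sum this over $j\in V$. The arms of $V$ have distinct scales, so any value of $N_i$ lies in at most $\log_2(2048\lambda)+2\le13\lambda$ of the windows. Hence $|V|\le377\lambda M$, and $|U|+|V|\le442\lambda M\le\exp(93\lambda)$. ∎

Appendix E deduces Theorem 5 from Lemmas 7 and 8. We now determine how far (1) extends. Let $c^*(A)$ be the infimum of all $c\ge1$ for which one algorithm, given only $K$, $T$ and the norm, satisfies (1) for all $T$, all $\Delta$ and all $I\in\mathcal I_\Delta^{\rm perm}$.

**Theorem 9.** *For every $K\ge2$, every symmetric norm and every $A\ge10^4$,*
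$$c^*(A)=\Theta\Big(1+\frac{\ln D}{\ln A}\Big),$$
*where the implied constants are universal.*

*Proof. Lower bound.* Choose $m$ with $n=2^Dm\le K$ and $\varphi(n)\le2\varphi(m)$. Put $G=16K^2$ and
$$h_j=\frac G{\max\{j,m\}}\quad(j\le n),\qquad h_j=16\quad(j>n).$$
Let $r=\varphi(m)$ and $r'=r/(100A)$. Since $\rho(r')\le\rho(r)\le m$, truncation leaves the list unchanged at both targets. Its sum $H$ is at least $G(1+D/2)$, and $jh_j\le G$ for all $j$. Hence
$$\mathscr E(r)\ge H\ln(1+D/2).$$
We have $\varphi(j)\le2r$ for $j\le n$ and $\varphi(j)\le Kr$ for all $j$. Since $16K\ln K\le H$, this gives
$$\mathscr B(r')\le H\big(1+\ln(200A)\big)+16K\ln K\le2H\ln A.$$

Suppose an algorithm satisfies (1), and take $T=2cH\ln A$. By Proposition 1, its regret on all of $\mathcal I_\Delta^{\rm perm}$ is at most $5Ar'<r/16$. Theorem 5(b) then gives $\mathscr E(r)\le5000T$, so
$$c\ge\frac{\ln(1+D/2)}{10^4\ln A}.$$

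*Upper bound.* Let $\kappa=A/3360$, so that $\ln\kappa\ge\frac19\ln A>1$. Put $\gamma=1+\ln(2D+3)/\ln\kappa$ and $c=640000\,\gamma$. Take any $r>16\,\mathrm{OPT}(\Delta,T/c)$. If $\kappa r\le\varphi(K)$, then Lemma 11 (Appendix B) and Theorem 5(a) give
$$\mathscr B(\kappa r)+\mathscr E(\kappa r)\le2\gamma\,\mathscr B(r)\le128\gamma T/c=T/5000.$$
By Theorem 2, RLSA has regret at most $210\kappa r=Ar/16$. This bound is trivial if $\kappa r>\varphi(K)$. Letting $r$ decrease to $16\,\mathrm{OPT}(\Delta,T/c)$ proves (1). ∎

## 6 Conclusion

Instance-wise optimality in the sense of [10] is attainable exactly for the symmetric norms of bounded flatness. For the others, the learner pays an entropy term for finding out which arm has which gap, and RLSA pays no more than this up to constants. For the worst-arm error, a constant regret factor costs a $\Theta(\ln\ln K)$ factor in budget. Conversely, a constant budget factor forces the regret to be $(\ln K)^{\Omega(1)}$ times that of the oracle on some instance.

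# Appendix

## A Probability Tools

We use the following standard facts; see [6, 11].

- **Hoeffding.** The mean of $n$ i.i.d. variables in $[0,1]$ deviates from its expectation by at least $x\ge0$ in a given direction with probability at most $\exp(-2nx^2)$.
- **Doob.** A nonnegative martingale $(M_s)$ with mean $p$ satisfies $\Pr(\sup_sM_s>x)\le p/x$.
- **Pinsker and Bretagnolle–Huber.** We have $\mathrm{TV}(P,Q)\le\sqrt{\mathrm{KL}(P\|Q)/2}$, and $P(F)+Q(F^c)\ge\frac12\exp(-\mathrm{KL}(P\|Q))$ for every event $F$.
- **Divergence decomposition.** If two instances differ only in arm $j$, the divergence between the transcripts is the divergence between that arm's reward laws times $\mathbb EN_j$ under the first instance.
- **Gibbs.** If $a_k,q_k>0$ and $\sum_kq_k\le1$, then $\sum_ka_k\ln(|a|/a_k)\le\sum_ka_k\ln(1/q_k)$.

## B Properties of $\mathscr B$ and $\mathscr E$

**Lemma 10.** *Let $a$ and $b$ be nonincreasing lists, padded with zeros to equal length.*

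*(a) If $a\le b$ coordinatewise, then $\mathrm{Ent}(a)\le\mathrm{Ent}(b)$.*

*(b) $\mathrm{Ent}(a_1,a_1,a_2,a_2,\dots)\le2\,\mathrm{Ent}(a)+|a|$.*

*(c) If $H_g$ is the sum of the entries of $a$ in $[2^g,2^{g+1})$, then $\mathrm{Ent}(a)\le\sum_gH_g\ln(|a|/H_g)+3|a|$.*

*Proof.* (a) The segment from $a$ to $b$ consists of nonincreasing lists $x$. At an interior point, each changing coordinate is positive and has $\partial\,\mathrm{Ent}/\partial x_k=\ln(|x|/(kx_k))\ge0$. The function is continuous at the endpoints.

(b) The two copies of $a_k$ contribute $2a_k\ln\frac{|a|}{ka_k}+a_k\ln\frac{2k}{2k-1}$.

(c) Suppose $n_g$ entries lie in $[2^g,2^{g+1})$. The $t$-th of them has index $k\ge t$ and value at least $H_g/(2n_g)$. So
$$\ln\frac{|a|}{ka_k}\le\ln\frac{|a|}{H_g}+\ln2+\ln\frac{n_g}t.$$
Multiply by $a_k$ and sum. As $\sum_{t\le n_g}\ln(n_g/t)\le n_g$, the last terms contribute at most $2^{g+1}n_g\le2H_g$. ∎

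**Lemma 11.** *If $\kappa\ge\mathrm e$ and $\kappa r\le\varphi(K)$, then*
$$\mathscr B(\kappa r)+\mathscr E(\kappa r)\le2\Big(1+\frac{\ln(2D+3)}{\ln\kappa}\Big)\mathscr B(r).$$

*Proof.* Let $u=\kappa r$, and take $\rho$ and $\bar h$ at target $u$. By the definition of $D$, for $2^k\rho\le j<2^{k+1}\rho$ we have $\varphi(j)\ge2^{\lfloor k/(D+1)\rfloor}u$. The sum of $1/j$ over each such block is at most $1$. Hence $\sum_{j\ge\rho}u/(j\varphi(j))\le2(D+1)$.

Put $Z=2D+3$. Let $q_j=1/(Z\rho)$ for $j<\rho$ and $q_j=u/(Zj\varphi(j))$ otherwise. Then $\sum_jq_j\le1$, and Gibbs' inequality gives
$$\mathscr E(u)\le\sum_j\bar h_j\ln\frac1{jq_j}=H(u)\ln Z+h_\rho\sum_{j<\rho}\ln\frac\rho j+\sum_{j\ge\rho}h_j\ln\frac{\varphi(j)}u.$$
The middle term is at most $\rho h_\rho\le H(u)$. Therefore $\mathscr E(u)\le H(u)\ln Z+\mathscr B(u)$.

The indices $j\ge\rho/2$ carry at least half of $H(u)$, and they satisfy $\varphi(j)\ge u/2$ by (N1). Truncated hardness can only grow when the target drops from $u$ to $r$. Thus
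$$\mathscr B(r)\ge\tfrac12H(u)\big(1+\ln(\kappa/2)\big)\ge\tfrac12H(u)\ln\kappa.$$
Combine the two bounds with $\mathscr B(u)\le\mathscr B(r)$. ∎

## C Hard Instances for LSA

After pulling each arm once, LSA pulls the arm minimizing $\alpha n_i\hat\Delta_i^2+\frac12\ln n_i$, where $n_i$ is its number of pulls. We show that, for any fixed $\alpha>0$, it loses a factor $\Omega(\ln K)$ under the maximum norm.

Let $K$ be large, $h_1=K$, and $h_j=16$ for $j>1$. Take $K\le T\le(K-1)(\ln K)/\alpha$. At every time, some arm $j>1$ has at most $(\ln K)/\alpha$ pulls. Since $\hat\Delta_j\le1/2$, its index is at most $\frac14\ln K+\frac12\ln((\ln K)/\alpha)$. Arm $1$ is therefore pulled at most $1+\sqrt K(\ln K)/\alpha\le K/128$ times. By Lemma 7(b), the regret exceeds $1/8$ for some choice of signs.

On the other hand, there are only two scales. Lemma 10(c) gives $\mathscr B(r)+\mathscr E(r)=O(K\ln(\mathrm e/r))$ for $r\le1$. So RLSA reaches any constant regret with $O(K)$ pulls.

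## D Missing Proofs in Section 4

### D.1 Proof of Lemma 3

Fix $\Lambda$, and let $S_s$ denote the sets at the end of that level. Put $p=\Pr(W(\Lambda+1)>T)$. By the triangle inequality, it suffices to show that the vector with entries $\Pr(i\text{ is mislabeled},\,L=\Lambda)$ has norm at most $3r_\Lambda\sqrt p$. We split it according to why arm $i$ stopped at its highest stage $s$.

*Case 1: $\varphi(|S_s|)\le r_\Lambda$.* The sets are nested, so all such arms lie in one random set whose indicator has norm at most $r_\Lambda$. By convexity, they contribute at most $r_\Lambda\Pr(L=\Lambda)\le r_\Lambda\sqrt p$.

*Case 2: $\varphi(|S_s|)>r_\Lambda$.* Then $\xi_{i,s}\ge\Lambda$. Equivalently, $2^s\hat\Delta_{i,s}^2\ge\ln(1/\delta_s)$, where
$$\delta_s=\exp(-\Lambda)\,\frac{2^s|S_s|}{\varphi(|S_s|)}.$$
Let $\mathcal F_s$ be generated by all tests of stages below $s$. By induction on $s$, the value of $S_s$ at every level is $\mathcal F_s$-measurable. So is the event $F_s=\{\sum_{t\le s}2^t|S_t|\le T\}$, which contains $\{L=\Lambda\}$.

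Given $\mathcal F_s$, the stage-$s$ test of arm $i$ is wrong and has $2^s\hat\Delta_{i,s}^2\ge\ln(1/\delta_s)$ with probability at most $\delta_s^2$. This is Hoeffding's inequality if $\delta_s\le1$, and is trivial otherwise.

Let $M_s=\Pr(W(\Lambda+1)>T\mid\mathcal F_s)$. By conditional Cauchy–Schwarz, the vector for Case 2 is coordinatewise at most
$$\mathbb E\sum_{s:\,S_s\ne\emptyset}\mathbb I_{F_s}\,\delta_s\sqrt{M_s}\;\mathbf 1_{S_s}.$$
By convexity and Doob's inequality, its norm is at most
$$\exp(-\Lambda)\,\mathbb E\Big[\sup_s\sqrt{M_s}\,\sum_s\mathbb I_{F_s}2^s|S_s|\Big]\le r_\Lambda\,\mathbb E\sup_s\sqrt{M_s}\le r_\Lambda\int_0^1\min\Big\{1,\frac p{x^2}\Big\}dx\le2r_\Lambda\sqrt p.$$
Adding the two cases proves the lemma. ∎

### D.2 Proof of Lemma 4

Put $u=r_\Lambda/8\ge r$ and $W=W(\Lambda)$. If $8u\ge\varphi(K)$, no arm has been promoted and $W=K\le T$. Otherwise, take $\rho,\bar h,H,\mathscr B,\mathscr E$ at target $u$. By monotonicity, $T\ge5000(\mathscr B+\mathscr E)\ge5000H$.

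A promotion from stage $s$ costs $2^{s+1}$ pulls. We split the promotions made up to level $\Lambda$ into three kinds.

*Promotions of arms $j<\rho$.* If any arm was promoted from stage $s$, then $\varphi(|S_s|)>8u>8\varphi(\rho-1)$. By (N1), $|S_s|\ge8(\rho-1)$. These promotions thus cost at most $2^s|S_s|/4$ at stage $s$, and at most $W/4$ in total.

*Promotions from small sets.* Let $m_s=\sum_j\min\{1,(\bar h_j/2^s)^2\}$. Summing two geometric series for each $j$ gives $\sum_s2^sm_s\le4H$. Since $S_s$ only grows, at most $m_s$ arms are promoted from it while $|S_s|\le m_s$. These promotions cost at most $8H$.

*All other promotions.* Here $j\ge\rho$, and $|S_s|>m_s$ at the time of promotion. Put
$$\lambda_j=\ln\frac{T\varphi(j)}{u\,j\,h_j}\ge\ln\frac TH\ge1,\qquad y=y_{j,s}=\frac{2^s}{h_j}.$$
The promotions of arm $j$ with $y<32\lambda_j$ cost at most $128\lambda_jh_j$.

Suppose $y\ge32\lambda_j$. Then $|S_s|>m_s\ge j/y^2$. Applying (N1) separately for $|S_s|\ge j$ and $|S_s|<j$, we get $\varphi(|S_s|)/|S_s|\le y^2\varphi(j)/j$. A promotion therefore requires
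$$2^s\hat\Delta_{j,s}^2<\ln\frac T{8u}-\ln(yh_j)+\ln\frac{y^2\varphi(j)}j\le\lambda_j+\ln y\le\frac y4,$$
which implies $\hat\Delta_{j,s}<\Delta_j/2$. Let $Y_{j,s}$ indicate this last event. These indicators are independent, and Hoeffding's inequality gives $\mathbb EY_{j,s}\le\exp(-y/2)$.

Adding the three kinds and the initial $K$ pulls,
$$\tfrac34W\le K+8H+128\sum_{j\ge\rho}\lambda_jh_j+X,\qquad X=\sum_{j\ge\rho}\ \sum_{s:\,y_{j,s}\ge32}2^{s+1}Y_{j,s}.$$
We have $K\le H$ and $\sum_{j\ge\rho}\lambda_jh_j\le H\ln(T/H)+(\mathscr B-H)+\mathscr E$. So the deterministic terms total at most
$$128\Big(\mathscr B+\mathscr E+H\ln\frac TH\Big)\le\frac{128(1+\ln5000)}{5000}\,T\le\frac T4.$$
Thus $W>T$ implies $X>T/2$.

Take $\beta=1/(8h_\rho)$, so that $\beta2^{s+1}\le y_{j,s}/4$ for $j\ge\rho$. Using $\exp(x)-1\le x\exp(x)$,
$$\ln\mathbb E\exp(\beta X)\le2\beta\sum_{j\ge\rho}h_j\sum_{s:\,y_{j,s}\ge32}y_{j,s}\exp(-y_{j,s}/4)\le\beta H.$$
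Hence $\Pr(X>T/2)\le\exp(-\beta(T/2-H))\le\exp(-T/(32h_\rho))$. Finally, $\rho\ge\rho(r)$ and $\varphi(\rho)\ge u$, so
$$T\ge5000\,\mathscr B(r)\ge5000\,h_\rho\ln(u/r).$$
The probability is therefore at most $(r/u)^4$. ∎

## E Missing Proofs in Section 5

### E.1 Proof of Lemma 7

The divergence between the two possible reward laws of arm $j$, in either direction, is $2\Delta_j\ln\frac{1+2\Delta_j}{1-2\Delta_j}\le16/h_j$.

(a) Let $P_\pm$ be the joint law of $\pi$, the other signs and the transcript, given $\sigma_j=\pm1$. By the divergence decomposition, the two divergences between $P_+$ and $P_-$ sum to at most $32\,\mathbb EN_j/h_j$. Bretagnolle–Huber, applied to the smaller one, gives $2\varepsilon_j\ge\frac12\exp(-16\,\mathbb EN_j/h_j)$.

(b) Guess $\sigma_j$ from the algorithm's label if $N_j\le h_j/128$, and by a fair coin otherwise. This guess errs with probability at most $\frac18+\frac12P(N_j>h_j/128)$. It depends only on the first $\lfloor h_j/128\rfloor$ rewards of arm $j$ and on independent randomness. By Pinsker's inequality, the two laws of those rewards are within total variation $1/4$. So the guess errs with probability at least $3/8$, and the claim follows. ∎

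### E.2 Proof of Theorem 5

In either part, choose an algorithm for which $\|\varepsilon\|<r/16$. Let $\rho=\rho(r)$, and let $a$ be the sorted list of the hardnesses of the good arms. Since $\sum_j\mathbb EN_j\le T$, Lemma 7(a) gives
$$|a|\le16T/\ln2\le24T.$$

Suppose $b$ arms are not good. Then $\varphi(b)\le8\|\varepsilon\|<\varphi(\rho)/2$, so (N1) gives $b\le(\rho-1)/2$. We also have $a_k\ge h_{k+b}$ and $\lceil j/2\rceil+b\le\max\{j,\rho\}$. Therefore
$$\bar h_j\le a_{\lceil j/2\rceil}\quad\text{for all }j\in[K].\tag4$$
In particular, $H(r)\le48T$.

Let $\varepsilon_j^*$ be the $j$-th largest entry of $\varepsilon$. Lemma 7(a), the rearrangement inequality and (N2) give
$$16T\ge\sum_jh_j\ln_+\frac1{4\varepsilon_j}\ge\sum_jh_j\ln_+\frac1{4\varepsilon_j^*}\ge\sum_jh_j\ln_+\frac{\varphi(j)}r=\mathscr B(r)-H(r).$$
Thus $\mathscr B(r)\le64T$ for either choice of $\pi$. This proves (a).

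For (b), let $\pi$ be uniform. For each scale $g$ containing good arms, let $H_g$ be their total hardness. Let $\lambda_g\ge1$ be the ceiling of the smallest value of $\mathbb EN_j/h_j$ among them. Then
$$\sum_gH_g\lambda_g\le T+|a|\le25T.$$
By Lemma 8,
$$\sum_g\exp(-94\lambda_g)\le\sum_{\lambda\ge1}\exp(93\lambda-94\lambda)<1.$$
Gibbs' inequality and Lemma 10(c) now give
$$\mathrm{Ent}(a)\le94\sum_gH_g\lambda_g+3|a|\le2422\,T.$$
By (4) and Lemma 10(a, b), $\mathscr E(r)\le2\,\mathrm{Ent}(a)+|a|\le4868\,T$. Adding $\mathscr B(r)\le64T$ completes the proof. ∎
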